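# ON THE MANY-ARMED BANDIT PROBLEM WITH AN ARBITRARY PRIOR: THE SHARP FACTOR 4

Claude

*Autonomous unpublished manuscript*

In the bandit problem with two distributions and an arbitrary prior, the myopic rule loses at most 4 times the optimum, plus a constant depending only on the two distributions. The factor 4 is best possible. The constant can be dropped if no arm is good with prior probability above 1/16. For weak signals and diffuse priors an asymptotically optimal rule is found.

*Key words and phrases.* Many-armed bandit problem, myopic policy, ladder epochs, min-sum set cover.

**1. Introduction.** Let $P\ne Q$ be known distributions. We study the following model.

Model (C): There are $n$ arms. Those in an unknown nonempty set $A$ are *good* and yield observations from $P$. The others yield observations from $Q$. Given $A$, the observations are independent. The set $A$ has an arbitrary prior distribution $s$, and each trial on an arm outside $A$ costs 1, unobserved. A policy is *myopic* if it always uses an arm with the largest posterior probability of being good, ties being broken in any way.

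Rodman (1978), generalizing Feldman (1962), proved that the myopic rule is optimal and has finite total loss when $|A|=1$ (his model (A)) and when $|A|=n-1$ (his model (B)). He also showed that optimality can fail with two good arms among four. For independent arms the rule is optimal under geometric discounting (Banks and Sundaram (1992)) and in a related search problem (Katehakis, Ross and Zhao (2026)). Other criteria in Feldman's problem are treated by Nouiehed and Ross (2018) and Chen, Lin and Zhang (2022). Sellke and Valiant (2026) show that Thompson sampling makes at most twice the optimal expected number of mistakes, again for independent arms.

For arbitrary priors the closest work concerns mutually singular $P$ and $Q$. One trial then reveals the type of an arm, and model (C) becomes the min-sum set cover problem. There the greedy rule is within a factor 4 of optimal (Bar-Noy et al. (1998); Feige, Lovász and Tetali (2004)), and the latter paper shows that any smaller factor is NP-hard to achieve. With noise an arm may have to be retried indefinitely, and a competing policy may adapt to everything it sees.

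We show that noise does not increase the factor 4, apart from an additive term free of $n$, $s$ and the horizon. That term is not needed if each arm is good with prior probability at most $1/16$. We also extend Rodman's finiteness assertion to every prior, with an explicit bound. Finally, a convex program determines the optimal total loss up to an additive constant and a factor which tends to 1 for weak signals, and yields a rule achieving this accuracy. An example shows that the factor 4 is sharp even with exactly two good arms.

**2. The likelihood ratio walk.** We first define the constants of the problem and then state the results. Ladder variables were applied to the two-armed problem by Keener (1985).

Let $p,q$ be densities of $P,Q$. Throughout, $\mathbf Q$ and $E$ refer to the law under which *every* observation comes from $Q$. Trials are numbered $0,1,\dots$, and $\Lambda_t$ is the value of $p/q$ at the observation made on trial $t$. Under $\mathbf Q$ the $\Lambda_t$ are independent copies of a variable $\Lambda\ge0$ with $E\Lambda\le1$. Put

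$$L_t=\Lambda_0\cdots\Lambda_{t-1},\qquad I_t=\min_{0\le u\le t}L_u,\qquad \kappa_t=EI_t,\qquad \alpha_t=E\min(1,L_t),$$

where $L_0=1$, and

$$K_k=\sum_{t<k}\kappa_t,\qquad K=\sum_{t\ge0}\kappa_t,\qquad \mu=\sum_{t\ge1}\alpha_t .$$

For singular $P,Q$ we have $K=1$ and $\mu=0$.

Let $T_0=0$, and let $T_{b+1}$ be the first $t>T_b$ with $\Lambda_{T_b}\cdots\Lambda_{t-1}\le1$. The trials $T_b\le t<T_{b+1}$ form *block* $b$. Write $m=ET_1$, $H=L_{T_1}$ and $\eta=1-EH$.

LEMMA 1. *The constants $K$ and $\mu$ are finite, and*

$$K=m/\eta,\qquad \sum_t t\kappa_t=K\mu,\qquad 1+\mu\le2K. \tag{1}$$

*There are numbers $\gamma_t\ge0$ with $\sum_{u\le t}\gamma_u\kappa_{t-u}=1$ for all $t\ge0$.*

PROOF. The identity of Spitzer (1956), applied to the walk $\log L_t$, states that

$$\sum_{t\ge0}\kappa_tz^t=\exp\sum_{t\ge1}\alpha_tz^t/t,\qquad 0\le z<1 .$$

(If $\Lambda$ can vanish, replace it by $\max(\Lambda,\varepsilon)$ and let $\varepsilon\to0$.) We have $\alpha_t\le(E\sqrt\Lambda)^t$, and $E\sqrt\Lambda<1$ because $P\neq Q$. Letting $z\to1$ in the identity and in its derivative gives $K<\infty$ and $\sum t\kappa_t=K\mu<\infty$. The coefficients of $\exp\sum_{t\ge1}(1-\alpha_t)z^t/t$ serve as the $\gamma_t$.

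On block $b$ the minimum $I_t$ equals $h_b=L_{T_b}$, a product of $b$ independent copies of $H$. Hence $m\le K$ and $K=m\sum_b(1-\eta)^b=m/\eta$.

Since $\mu<\infty$, we have $L_t\to0$ a.s., so $S=\sup_tL_t$ is attained. Reversing the order of the first $r$ factors gives

$$\mathbf Q(L_r\in\cdot\,,\ T_1>r)=\mathbf Q(L_r\in\cdot\,,\ L_r>L_u\text{ for all }u<r).$$

Decomposing according to the first time at which $S$ is attained, we see that the sum of the right sides over $r\ge0$ is proportional to the law of $S$. Its total mass is $m$. The maximal inequality for supermartingales gives $\mathbf Q(S\ge v)\le1/v$, so $E\min(1,hS)\le h+h\log(1/h)$ for $0\le h\le1$. Summing $\min(1,L_t)$ block by block, we get

$$1+\mu\le m\sum_bE[h_b+h_b\log(1/h_b)].$$

Now $H\log(1/H)\le1-H$, so $E[h_b\log(1/h_b)]\le b\eta(1-\eta)^{b-1}$. The right side is therefore at most $2m/\eta$. ∎

Policies may be randomized and may depend on the whole history. Let $J_N(\sigma)$ be the expected loss of the policy $\sigma$ in model (C) in the first $N\le\infty$ trials. For weights $1=w_0\ge w_1\ge\dots\ge0$, let $J_w(\sigma)$ be the expected weighted loss, and let $G_w(\sigma)$ be the expected weighted number of trials on good arms. This covers every horizon and every discount factor in $[0,1]$. Put

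$$s^*=\max_i\sum_{A\ni i}s(A).$$

THEOREM 1. *In model (C), let $\pi$ be myopic and let $\sigma$ be any policy. For all weights $w$ as above:*

(a) $J_w(\pi)\le4J_w(\sigma)+4\mu$.

(b) *If $s^*\le1/16$, then $J_w(\pi)\le4J_w(\sigma)$.*

(c) $G_w(\pi)\ge(1-1/e)\,G_w(\sigma)$.

(d) *If there are always at least $d$ good arms, then $J_\infty(\pi)\le(n/d-1)K$.*

*The factor 4 cannot be lowered in* (a) *or* (b), *even when there are exactly two good arms.*

For the second result, call $x:[0,\infty)\to[0,\infty)^n$ a *schedule* if its coordinates are nondecreasing and $\sum_ix_i(t)=t$. Define

$$F(y)=\sum_As(A)\exp\Big(-\sum_{i\in A}y_i\Big),\qquad W=\min_x\int_0^\infty F(x(t))\,dt .$$

This is a convex program which does not involve $P$ or $Q$. Schedules are uniformly Lipschitz, so the minimum is attained, by compactness and Fatou's lemma. Jensen's inequality gives $W\ge1/s^*$, and the uniform schedule gives $W\le n$. Exponential detection functions such as $F$ go back to the search theory of Koopman (1957).

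THEOREM 2. *Suppose that the Kullback–Leibler number $D=E\log(1/\Lambda)$ is finite. Then every policy $\sigma$ satisfies*

$$J_\infty(\sigma)\ge W/D-2K .$$

*The policy $\sigma^*$ of Section 4 satisfies $J_\infty(\sigma^*)\le KW$, and every myopic $\pi$ satisfies $J_\infty(\pi)\le eKW$.*

Thus, if $2KDs^*<1$, the policy $\sigma^*$ is within the factor $KD/(1-2KDs^*)$ of optimal. As explained in Section 4, $KD$ is close to 1 for weak signals.

REMARK. We do not know whether (b) holds without the restriction on $s^*$. The constants $1-1/e$ and $e$ are not claimed to be sharp.

**3. Model (C).** This section contains the proof of Theorem 1, apart from sharpness. Let $a_t$ be the arm chosen by a policy on trial $t$. Define

$$L_t(A)=\prod_{u<t,\ a_u\in A}\Lambda_u,\qquad M_t(A)=\min_{u\le t}L_u(A),\qquad \ell_t=\sum_As(A)\,E[L_t(A);\,a_t\notin A].$$

A superscript indicates the policy when necessary.

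Consider the event that $q>0$ at each of the first $t$ observations. On this event the law of the history given $A$ has density $L_t(A)$ with respect to $\mathbf Q$. So the probability of a loss on trial $t$ is at least $\ell_t$. Off this event some arm is known to be good, and a myopic policy loses nothing. Therefore

$$0\le\ell_t\le1,\qquad J_N(\sigma)\ge\sum_{t<N}\ell^\sigma_t,\qquad J_N(\pi)=\sum_{t<N}\ell^\pi_t. \tag{2}$$

By Bayes' formula, the arm chosen by $\pi$ maximizes $\sum_{A\ni i}s(A)L_t(A)$, $\mathbf Q$-a.s.

We shall compare policies through the quantities

$$R_k(A)=E\sum_{t<k}M_t(A)1\{a_t\in A\},\qquad N_k(A)=E\sum_{t<k}1\{a_t\in A\},\qquad R_k=\sum_As(A)R_k(A).$$

The running minimum plays the part of the prevailing charge of Weber (1992). Here it is attached to each hypothesis $A$, and not to each arm.

LEMMA 2. *Under a myopic policy, let $i=a_{T_b}$. Throughout block $b$, $a_t\in A$ if and only if $i\in A$, for every $A$ with $s(A)L_{T_b}(A)>0$. Moreover, for every $t$:*

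(i) *$L_t(A)=M_t(A)$ whenever $s(A)>0$ and $a_t\notin A$;*

(ii) *$a_t$ maximizes $\sum_{A\ni j}s(A)M_t(A)$ over $j$.*

PROOF. Give $A$ the weight $s(A)L_{T_b}(A)$. Suppose that the first assertion holds before a trial $t>T_b$ of the block, and let $j=a_t$. Let $x$ be the weight of the sets containing $i$ but not $j$, and $y$ that of the sets containing $j$ but not $i$. The choice of $i$ gives $x\ge y$. By time $t$ the weights of the sets containing $i$ have been multiplied by some $v>1$, and the others are unchanged. So the choice of $j$ gives $y\ge vx$. Hence $x=y=0$, and the first assertion follows by induction.

Let $s(A)>0$. During a block, $L_t(A)$ either is constant, or stays above its initial value until the block ends and then falls to or below it. By induction on $b$, $M_t(A)=L_{T_b}(A)$ throughout block $b$. This gives (i) and (ii). ∎

For $x,y\ge0$ define

$$U_k(x,y)=\sum_{r<k}E\min(y,xI_r).$$

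Since $I_r\le1$, we have $U_k(x,y)=U_k(x,\min(x,y))$. Also $I_{r+1}$ is distributed as $\min(1,\Lambda I_r)$ with $\Lambda$ independent of $I_r$, so

$$U_{k+1}(x,y)=y+EU_k(x\Lambda,y)\qquad\text{for }x\ge y. \tag{3}$$

LEMMA 3. *For every policy and every $k$,*

$$K_k-R_k\le\sum_{t<k}\kappa_{k-1-t}\,\ell_t, \tag{4}$$

*with equality for myopic policies.*

PROOF. Fix $A$ and put $Z_t=U_{k-t}(L_t(A),M_t(A))$. Then $Z_0=K_k$ and $Z_k=0$. Condition on the history up to and including the choice of $a_t$, and write $x=L_t(A)$, $y=M_t(A)$. If $a_t\in A$, the expected value of $Z_t-Z_{t+1}$ is $y$, by (3). If $a_t\notin A$, then

$$Z_t-Z_{t+1}=U_{k-t}(x,y)-U_{k-t-1}(x,y)\le\kappa_{k-1-t}\,x,$$

with equality when $x=y$. Sum over $t$ and average over $A$. The case of equality follows from Lemma 2(i). ∎

The next lemma is the main step. For singular $P,Q$, inequality (6) is the greedy covering inequality of Nemhauser, Wolsey and Fisher (1978). It holds with noise and has no error term.

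LEMMA 4. *For any policies $\pi,\sigma$, any $A$ and any $j,k\ge0$, we have $R_k^\sigma(A)\le K$ and*

$$R^\sigma_k(A)\le R^\pi_j(A)+N^\sigma_k(A)\,EM^\pi_j(A). \tag{5}$$

*If $\pi$ is myopic, then*

$$R^\sigma_k\le R^\pi_j+k\,(R^\pi_{j+1}-R^\pi_j). \tag{6}$$

PROOF. Define measures on $[0,1]$ by

$$\nu(B)=\sum_{t<k}\mathbf Q(a_t^\sigma\in A,\ M^\sigma_t(A)\in B),\qquad \nu_k(B)=\sum_{r<k}\mathbf Q(I_r\in B).$$

List the factors $\Lambda_t$ with $t<k$ and $a^\sigma_t\in A$, and continue the list by fresh copies of $\Lambda$. Each factor is selected before it is observed, so the list consists of independent copies of $\Lambda$. At the $(r+1)$st trial in $A$, the value of $M^\sigma_t(A)$ is the variable $I_r$ computed from this list. Hence

$$\nu\le\nu_k,\qquad \nu([0,1])=N^\sigma_k(A),\qquad \int z\,\nu(dz)=R^\sigma_k(A). \tag{7}$$

In particular $R_k^\sigma(A)\le K$.

Put $V(x,y)=\int\min(y,xz)\,\nu(dz)$. The function

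$$(U_k-V)(x,y)=\int\min(y,xz)\,(\nu_k-\nu)(dz)$$

is concave and nondecreasing in $x$. As $E\Lambda\le1$, Jensen's inequality gives $E(U_k-V)(x\Lambda,y)\le(U_k-V)(x,y)$. With (3) and $U_k\le U_{k+1}$, this yields

$$V(x,y)-EV(x\Lambda,y)\le U_k(x,y)-EU_k(x\Lambda,y)\le y\qquad\text{for }x\ge y .$$

Also $V(x,y)=V(x,\min(x,y))$.

Now follow $V(L^\pi_t(A),M^\pi_t(A))$ along the other policy $\pi$. It is unchanged when $a_t^\pi\notin A$. Otherwise its conditional expected decrease is at most $M^\pi_t(A)$. Therefore

$$V(1,1)\le R^\pi_j(A)+EV(L_j^\pi(A),M^\pi_j(A)).$$

By (7), $V(1,1)=R^\sigma_k(A)$ and $V(x,y)\le yN^\sigma_k(A)$. This proves (5).

Let $y_i=N_k^\sigma(\{i\})$, so that $\sum_iy_i=k$. The average over $A$ of the last term of (5) is

$$\sum_iy_i\,E\sum_{A\ni i}s(A)M^\pi_j(A).$$

By Lemma 2(ii) this is at most $k(R^\pi_{j+1}-R^\pi_j)$, which proves (6). ∎

PROOF OF THEOREM 1. It suffices to prove (a)–(c) for $N<\infty$ undiscounted trials. The case $N=\infty$ follows by monotone convergence, and every $w$ is a mixture of these cases.

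(a) Put $c_j=1-R^\pi_j/K$ and $c'_k=1-R^\sigma_k/K$. These numbers lie in $[0,1]$, and $c_0=1$. Summing (4) over $k$ gives

$$K\sum_{k=1}^Nc'_k\le\sum_{t<N}\big[(K-K_{N-t})+K_{N-t}\,\ell^\sigma_t\big],$$

and the corresponding relation for $\pi$ is an equality. Each bracket is at least $K\ell_t$, since $\ell_t\le1$. Moreover $\sum_{k\ge1}(K-K_k)=K\mu$ by (1). Using (2), we obtain

$$J_N(\pi)\le\sum_{j=1}^Nc_j,\qquad \sum_{k=1}^Nc'_k\le J_N(\sigma)+\mu. \tag{8}$$

Inequality (6) says that $c_j-c'_k\le k(c_j-c_{j+1})$. It remains true for real $k\ge0$ if $c'$ is interpolated linearly. As in Feige, Lovász and Tetali (2004), we let the competitor run at half speed. Fix an integer $x$ with $1\le x\le\lceil N/2\rceil$, and take $k=x+j/2$. The inequality becomes

$$c_{j+1}+(2x+j-1)c_{j+1}-(2x+j-2)c_j\le2c'_{x+j/2}.$$

Sum over $0\le j<N$. On the left, the last two terms telescope. On the right, only the $c'_k$ with integer $x\le k\le N$ occur, each with total coefficient at most 4. Hence

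$$\sum_{j=1}^Nc_j\le2(x-1)+4\sum_{k=x}^Nc'_k .$$

By (8),

$$J_N(\pi)\le4J_N(\sigma)+4\mu-\sum_{k=1}^{x-1}(4c'_k-2). \tag{9}$$

Taking $x=1$ gives (a).

(c) Write (4) as $\sum_{t<k}\kappa_{k-1-t}(1-\ell_t)\le R_k$. Multiply by $\gamma_{N-k}\ge0$ and sum over $k$. By Lemma 1 and (2),

$$N-J_N(\sigma)\le\sum_{k=1}^N\gamma_{N-k}R^\sigma_k, \tag{10}$$

with equality for myopic policies. By (6),

$$R^\sigma_k-R^\pi_{j+1}\le(1-1/k)(R^\sigma_k-R^\pi_j).$$

Iterating from $j=0$ gives $R^\pi_k\ge(1-1/e)R^\sigma_k$. Now (c) follows from (10).

(b) Put $B=K/s^*$. Then $B\ge16K$, and $\mu\le B/8-1$ by (1). Since $M_t(A)\le1$,

$$R^\sigma_k\le ks^*,\qquad c'_k\ge1-k/B. \tag{11}$$

Suppose first that $N\ge B$. Take $x=\lceil B/2\rceil=B/2+\delta$, where $0\le\delta<1$. By (11), the sum in (9) is at least

$$2(x-1)(1-x/B)=(B/2+\delta-1)(1-2\delta/B)\ge B/2-1\ge4\mu .$$

So (b) follows from (9).

For $N<B$ we show that $J_N(\sigma)\ge N/4$. This suffices because $J_N(\pi)\le N$. Write $u=N/B$. If $1/4\le u<1$, then (8) and (11) give

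$$J_N(\sigma)\ge N-\frac{N(N+1)}{2B}-\mu\ge B\Big(u-\frac{u^2}2-\frac18\Big)\ge\frac{Bu}4 .$$

The last inequality holds at $u=1/4$ and $u=1$, and hence between them by concavity.

Finally let $u<1/4$. Put $v=\lfloor4K\rfloor$, so that $v>2\mu$. By (1), $K-K_v\le K\mu/v\le K/2$. The convolution identity of Lemma 1 gives

$$(\gamma_0+\dots+\gamma_{r-1})K_v\le r+v-1 .$$

Therefore, by (10) and (11),

$$N-J_N(\sigma)\le s^*\sum_{r=1}^N(\gamma_0+\dots+\gamma_{r-1})\le\frac{s^*N(N+8K)}K=N(u+8s^*)\le\frac{3N}4 .$$

(d) Every set in the support of $s$ has at least $d$ elements. By Lemma 2(ii), the sets containing $a_t$ therefore carry at least the fraction $d/n$ of $\sum_As(A)M_t(A)$. With Lemma 2(i) this gives

$$\ell^\pi_t\le(n/d-1)(R^\pi_{t+1}-R^\pi_t).$$

Sum over $t$ and use $R_k^\pi\le K$.

Sharpness is proved in Example 1. ∎

REMARK. Rodman's optimality theorem for model (A) can be read off from (10). Give each arm its own sequence of observations, common to both policies, with running minima $I^{(i)}_r$. Then $R_k$ is the expected sum of $k$ terms taken from the nonincreasing sequences $s(\{i\})I^{(i)}_r$, $r\ge0$. By Lemma 2(ii) the myopic policy takes the $k$ largest.

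**4. Weak signals.** We turn to Theorem 2. Wald's identity gives $mD=E\log(1/H)$, so

$$KD=\frac{E\log(1/H)}{E(1-H)}\ge1 .$$

If $\Lambda\ge\delta$ with $0<\delta<1$, then $H\ge\delta$ and $KD\le\log(1/\delta)/(1-\delta)$. Thus $KD\to1$ for Bernoulli distributions whose parameters approach a common point of $(0,1)$. For normal distributions with unit variance and means $\Delta$ apart, Spitzer's identity gives

$$\frac1{KD}=\frac2{\Delta^2}\exp\Big(-2\sum_{t\ge1}t^{-1}\Phi(-\Delta\sqrt t/2)\Big).$$

This is the usual overshoot correction of sequential analysis, and it tends to 1 as $\Delta\to0$ (Siegmund (1985)).

LEMMA 5. *If $D<\infty$, then for every policy, $A$ and $k$,*

$$1-R_k(A)/K\ge\exp(-DN_k(A)).$$

PROOF. Write $y=N_k(A)$ and $\lambda=KDe^{-Dy}$. Let $\theta$ be the first $t\ge0$ with $L_t\le\lambda$. Then $E\theta\le K/\lambda$ and $L_\theta=I_\theta$. By (7),

$$R_k(A)\le\lambda y+\sum_rE(I_r-\lambda)^+ .$$

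Using the strong Markov property at $\theta$, we get

$$K-R_k(A)\ge\sum_rE\min(\lambda,I_r)-\lambda y=\lambda(E\theta-y)+K\,EL_\theta .$$

Jensen's inequality and Wald's identity give $EL_\theta\ge e^{-DE\theta}$. By convexity, $Ke^{-DE\theta}\ge Ke^{-Dy}-\lambda(E\theta-y)$. The lemma follows. ∎

PROOF OF THEOREM 2. Given $\sigma$, put $y_i(k)=N_k^\sigma(\{i\})$ and interpolate linearly in $k$. Then $t\mapsto Dy(t/D)$ is a schedule, and $F$ is nonincreasing along it. Lemma 5 gives $F(Dy(k))\le c'_k$. By (8) and (1),

$$W/D\le\sum_{k\ge0}F(Dy(k))\le1+\mu+J_\infty(\sigma)\le2K+J_\infty(\sigma).$$

Let $x$ be an optimal schedule. At the start of block $b$, the policy $\sigma^*$ draws arm $i$ with probability

$$[x_i((b+1)\eta)-x_i(b\eta)]/\eta,$$

independently of the past, and uses it until the block ends. If an observation with $q=0$ occurs, it keeps the current arm forever. Thus the probability of a loss on trial $t$ is exactly $\ell_t$ for $\sigma^*$, as it is for $\pi$.

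For either of these two policies put

$$f_b=\sum_As(A)\,EL_{T_b}(A),\qquad g_b=\sum_As(A)\,E[L_{T_b}(A);\,a_{T_b}\in A].$$

Then $f_b-f_{b+1}=\eta g_b$, and block $b$ contributes $m(f_b-g_b)$ to $\sum_t\ell_t$. For $\pi$ both facts follow from Lemma 2. If $\sum f_b<\infty$, then $\sum g_b=1/\eta$, and so

$$J_\infty=m\sum_{b\ge0}f_b-K. \tag{12}$$

For $\sigma^*$, the independence of the blocks and $1-z\le e^{-z}$ give $f_b\le F(x(b\eta))$. Hence $\sum f_b\le1+W/\eta$, and (12) gives $J_\infty(\sigma^*)\le KW+m-K\le KW$.

For $\pi$ we have $g_b\ge f_b/n$, so $f_b$ decreases geometrically. Use $e^{1-z}\ge2-z$, the bound $L_{T_b}(A)\le1$ on the support of $s$, and the myopic choice of $a_{T_b}$. For all $t$ and $b$ these give

$$eF(x(t))\ge\sum_As(A)\,EL_{T_b}(A)\Big(2-\sum_{i\in A}x_i(t)\Big)\ge2f_b-tg_b .$$

Integrating over $b\eta\le t\le(b+1)\eta$ and summing over $b$, we obtain

$$eW\ge\eta\sum_b\big[2f_b-(b+\tfrac12)(f_b-f_{b+1})\big]=\eta\Big(\sum_bf_b+\tfrac12\Big).$$

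By (12), $J_\infty(\pi)\le eKW$. ∎

**5. Examples.** The first example shows that the factor 4 is sharp. Tight examples for the related greedy coloring rule are due to Bar-Noy, Halldórsson and Kortsarz (1999); see also Feige, Lovász and Tetali (2004). We give a direct construction for model (C). The second example concerns Theorem 1(d).

EXAMPLE 1. Let $P,Q$ be singular and let $r$ be large. The arms are $r+2$ *rows*, together with two *columns* of each type $k=10,\dots,r$. The good set consists of one row and one column. The pair formed by row $i$ and a column of type $k$ has weight $k^{-3}$ if $i\le k+2$, and weight 0 otherwise. The prior is obtained by dividing by the total weight

$$Z=2\sum_{k=10}^r(k+2)/k^3 .$$

As $r\to\infty$, $Z$ tends to a finite limit greater than $1/5$.

Suppose that all columns of type less than $k$ have been found bad. An untried column of type $k$ has weight $(k+2)/k^3$, more than any column of higher type. A row has remaining weight at most

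$$2\sum_{j\ge k}j^{-3}<2k^{-3}+k^{-2}=(k+2)/k^3 .$$

Thus every myopic policy tries the columns in order of type until it finds the good one. The same comparison shows that $s^*=0.012/Z$, which is less than $1/16$ for large $r$.

Let $\sigma$ try the rows in order and keep the good one. For $n\le N\le\infty$,

$$ZJ_N(\pi)\ge\sum_{k=10}^r\frac{4(k-10)(k+2)}{k^3}=4\log r+O(1),$$

$$ZJ_N(\sigma)=\sum_{k=10}^r\frac{(k+1)(k+2)}{k^3}=\log r+O(1).$$

So no factor below 4 is possible in (a) or (b), whatever additive constant depending on $P,Q$ is allowed.

The factor is also sharp over mutually absolutely continuous pairs. Fix $r$ and $N=n$, and let $P,Q$ be Bernoulli with parameters $1-\varepsilon,\varepsilon$. Only finitely many histories are possible at $\varepsilon=0$, and on each of them the posterior is continuous in $\varepsilon$. For small $\varepsilon$, a myopic choice after such a history is therefore also myopic for $\varepsilon=0$. The probability that some observation misreports its arm is at most $N\varepsilon$. Hence the two estimates persist in the limit $\varepsilon\to0$, while $\mu\to0$.

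EXAMPLE 2. Divide the arms into $v=n/d$ groups of size $d$, and let the good set be a group chosen uniformly. Let $Q$ be the unit mass at 0, and let $P$ give mass $\rho\in(0,1)$ to 0 and $1-\rho$ to 1. Then $\Lambda=\rho$ and $K=1/(1-\rho)$. As long as only zeros appear, a myopic policy visits the groups in rounds. By (2),

$$J_\infty(\pi)=\sum_{r\ge0}\frac{\rho^r}v\sum_{j=0}^{v-1}(j\rho+v-1-j)=(n/d-1)(K-\tfrac12).$$

So the bound in Theorem 1(d) is asymptotically attained as $\rho\to1$.

## REFERENCES

[1] BANKS, J. S. and SUNDARAM, R. K. (1992). A class of bandit problems yielding myopic optimal strategies. *J. Appl. Probab.* **29** 625–632.

[2] BAR-NOY, A., BELLARE, M., HALLDÓRSSON, M. M., SHACHNAI, H. and TAMIR, T. (1998). On chromatic sums and distributed resource allocation. *Inform. and Comput.* **140** 183–202.

[3] BAR-NOY, A., HALLDÓRSSON, M. M. and KORTSARZ, G. (1999). A matched approximation bound for the sum of a greedy coloring. *Inform. Process. Lett.* **71** 135–140.

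[4] CHEN, Z., LIN, Y. and ZHANG, J. (2022). A confirmation of a conjecture on the Feldman's two-armed bandit problem. arXiv:2206.00821.

[5] FEIGE, U., LOVÁSZ, L. and TETALI, P. (2004). Approximating min sum set cover. *Algorithmica* **40** 219–234.

[6] FELDMAN, D. (1962). Contributions to the "two-armed bandit" problem. *Ann. Math. Statist.* **33** 847–856.

[7] KATEHAKIS, M. N., ROSS, S. M. and ZHAO, T. (2026). Finding a population having the better distribution: theory and sequential search. arXiv:2612.41060.

[8] KEENER, R. (1985). Further contributions to the "two-armed bandit" problem. *Ann. Statist.* **13** 418–422.

[9] KOOPMAN, B. O. (1957). The theory of search III. The optimum distribution of searching effort. *Operations Res.* **5** 613–626.

[10] NEMHAUSER, G. L., WOLSEY, L. A. and FISHER, M. L. (1978). An analysis of approximations for maximizing submodular set functions I. *Math. Programming* **14** 265–294.

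[11] NOUIEHED, M. and ROSS, S. M. (2018). A conjecture on the Feldman bandit problem. *J. Appl. Probab.* **55** 318–324.

[12] RODMAN, L. (1978). On the many-armed bandit problem. *Ann. Probab.* **6** 491–498.

[13] SELLKE, M. and VALIANT, G. (2026). Thompson sampling is 2-competitive for mistakes. arXiv:2607.12389.

[14] SIEGMUND, D. (1985). *Sequential Analysis: Tests and Confidence Intervals.* Springer, New York.

[15] SPITZER, F. (1956). A combinatorial lemma and its application to probability theory. *Trans. Amer. Math. Soc.* **82** 323–339.

[16] WEBER, R. (1992). On the Gittins index for multiarmed bandits. *Ann. Appl. Probab.* **2** 1024–1033.
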